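\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{Sparse stochastic optimization with a curvature-penalized Dantzig estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex Lipschitz loss with margin exponent $\kappa\in(1,2]$, the known sparsity oracle inequalities bound the excess risk by $(s\log M/n)^{\kappa/(2\kappa-2)}$. We show that this exponent is suboptimal for every $\kappa<2$ when the dictionary has an independent continuous component. For $M\ge n$, a Dantzig-type estimator with a new penalty attains the rate
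\[
\Big(\frac{s\log(eM/s)}{n}\Big)^{\frac1{\kappa-1}}+\Big(\frac{\log^7M}{n}\Big)^{\frac{\kappa}{2\kappa-2}},
\]
without a model for the response and without a restricted eigenvalue condition. This rate is minimax, up to the logarithm in the second term. We also show that the improvement is impossible for some discrete dictionaries. The estimator involves a search over supports.
\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $Z=(X,Y)$ with law $P$, and let $P_n$ be their empirical measure. We write $\|g\|$, $\|g\|_n$, $\|g\|_\infty$ and $\|g\|_{\psi_2}$ for the $L_2(P)$, $L_2(P_n)$, essential supremum and sub-Gaussian norms of $g(X)$. We are given a dictionary $f_1,\dots,f_M$ with $\|f_j\|=1$. For $\theta\in\R^M$ put $f_\theta=\sum_j\theta_jf_j$, let $M(\theta)$ be the number of nonzero coordinates, and let $|\theta|_p$ be the $l_p$ norm.

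The loss is $Q(z,\theta)=\gamma(y,f_\theta(x))$, where $\gamma(y,\cdot)$ is convex and $1$-Lipschitz. It need not be differentiable. The risk $R(\theta)=\E Q(Z,\theta)$ is assumed finite, and $R_n(\theta)=P_nQ(\cdot,\theta)$. Their one-sided derivatives in the direction $v$ are denoted by $R'(\theta;v)$ and $R_n'(\theta;v)$. We suppose that $R$ has a minimizer $\theta^*$ over $\R^M$ with $M(\theta^*)\le s$, where $s\ge1$. The excess risk is
\[
\Ec(\theta)=R(\theta)-R(\theta^*).
\]

Let $\psi_-(y,\cdot)$ and $\psi_+(y,\cdot)$ be the left and right derivatives of $\gamma(y,\cdot)$. Its second derivative is a measure $\mu_y$ on $\R$ of mass at most $2$. The curvature contained in a band around $f_\theta$ is
\[
b(\theta,\delta)=\E\,\mu_Y\big([f_\theta(X)-\delta,\,f_\theta(X)+\delta]\big),
\]
and $b_n(\theta,\delta)$ is the corresponding empirical mean. Put
\[
\bar M=M\vee n,\qquad \ell=\log\bar M,\qquad m_k=k\log(e\bar M/k),\qquad \eta_k=\sqrt{m_k/n}.
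\]
With $k(\theta)=M(\theta)\vee1$, define the \emph{width} of $\theta$ by
\[
w_n(\theta)=\inf\{\delta\ge0:\ b_n(\theta,\delta)\ge A_2\eta_{k(\theta)}^2\},\qquad \inf\emptyset=\infty .
\]
A finite infimum is attained, since the bands are closed. We study the problem
\begin{equation}\label{est}
\begin{gathered}
\text{minimize } R_n(\theta)+A_3w_n(\theta)\ \text{ over }\theta\in\Theta\text{ with }M(\theta)\le\bar s,\\
\text{subject to } R_n'(\theta;v)\ge-A_1\eta_{k(\theta)}\|f_v\|_n\ \text{ whenever }M(v)\le2k(\theta).
\end{gathered}
\end{equation}
Here $\Theta$ is a convex set, $A_1,A_2,A_3$ are constants, and $\bar s$ is an upper bound on $s$, which may be very crude. Let $\hat\Theta$ be the set of feasible points whose objective is within $e^{-n}$ of the infimum.

The constraint in (\ref{est}) is the Dantzig constraint on the gradient, tested on sparse directions instead of coordinate directions. The new ingredient is the penalty. For the absolute loss, $w_n(\theta)$ is the $\lceil A_2m_{k(\theta)}/2\rceil$-th smallest absolute residual. It helps for the following reason. If many well separated vectors have small width, then $R$ is strongly curved between them, so they cannot all have a small gradient. The feasible vectors of small width therefore form a set of polylogarithmic entropy at the relevant scale, whatever their sparsity.

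The Dantzig selector is due to Cand\`es and Tao \cite{CT}. Bickel, Ritov and Tsybakov \cite{BRT} analyzed it through the restricted eigenvalue
\[
\zeta(s)=\inf\big\{\|f_\Delta\|/|\Delta_J|_2:\ |J|\le s,\ \Delta\ne0,\ |\Delta_{J^c}|_1\le|\Delta_J|_1\big\}.
\]
Lounici \cite{L} extended it to Lipschitz losses and bounded dictionaries. Under the margin condition $\|f_\theta-f_{\theta^*}\|\le c\,\Ec(\theta)^{1/\kappa}$ on $\{\|f_\theta\|_\infty\le K\}$, with $1<\kappa\le2$, Theorem 1 of \cite{L} gives an excess risk of order
\begin{equation}\label{old}
\Big(\frac{K^2c^2s\log M}{\zeta(s)^2\,n}\Big)^{\frac{\kappa}{2\kappa-2}}+\frac{\log M}{n}.
\end{equation}
Van de Geer \cite{vdG} obtained the same exponent for the Lasso. Alquier, Cottet and Lecu\'e \cite{ACL} and Chinot, Lecu\'e and Lerasle \cite{CLL} replaced $\log M$ by $\log(eM/s)$ for sub-Gaussian dictionaries, under conditions corresponding to $\kappa\ge2$. Ramdas and Singh \cite{RS} showed that $n^{-\kappa/(2\kappa-2)}$ is the optimal dependence on $n$ in first-order stochastic convex optimization. To our knowledge, no earlier bound in this framework has an exponent larger than $\kappa/(2\kappa-2)$ on $s/n$. We obtain $1/(\kappa-1)$ and prove that it is optimal.

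Several earlier ideas are related to ours. Singular noise densities are known to permit fast estimation of a location parameter \cite{IH}, and Knight \cite{Kn} described their effect on median regression. Compton and Schramm \cite{CS} studied adaptive and heteroskedastic linear regression and exhibited a barrier for convex M-estimators. Order statistics of residuals were used as a criterion by Rousseeuw \cite{Ro}. The principle that few hyperplanes can fit a given fraction of an anti-concentrated design underlies list-decodable regression \cite{KKK,RY}.

Section 2 contains the oracle inequalities, and Section 3 applies them to median and logistic regression. Section 4 gives the minimax lower bound. Section 5 shows that our assumption on the dictionary cannot simply be dropped. Classical tools are collected in Section 6.

\section{Oracle inequalities for the excess risk and the $l_1$ error}

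Our first assumption concerns the dictionary only. It puts no restriction on the law of $Y$ given $X$.

\begin{assum}\label{A1}
We have $(f_j(X))_{j\le M}=B^T\xi+U$, where $B$ is a $d\times M$ matrix and $\xi\in\R^d$, $U\in\R^M$ are independent. The coordinates of $\xi$ are independent, with mean $0$ and variance $1$. For a constant $A\ge1$, each of them has a density at most $Ae^{-|t|}$ and is distributed as an $A$-Lipschitz function of a standard Gaussian variable. Finally, $\|\langle U,v\rangle\|_{\psi_2}\le A|Bv|_2$ for all $v\in\R^M$.
\end{assum}

The dimension $d$ is arbitrary, and $B$ is unknown and may be singular. Examples are centered Gaussian dictionaries with any covariance, linear images of the uniform law on a centered cube, and any sub-Gaussian dictionary perturbed by independent uniform noise of fixed amplitude.

In this section $C$ denotes constants depending only on $A$, and $C_\kappa$ may also depend on $\kappa$. Assumption \ref{A1} gives
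\begin{equation}\label{equiv}
|Bv|_2\le\|f_v\|\le C\|f_v\|_{\psi_2},\qquad \|f_v\|_{\psi_2}\le C|Bv|_2 .
\end{equation}

\begin{assum}\label{A2}
The set $\Theta$ is convex and contains $\theta^*$, and $\|f_\theta\|\le n$ on $\Theta$.
\end{assum}

We speak of the \emph{bounded case} when, as in \cite{L}, $\max_j\|f_j\|_\infty\le L$ and $\Theta=\{\|f_\theta\|_\infty\le K\}$ with $1\le K\le n$. Put $\Lambda=L\wedge\sqrt{\log n}$ in the bounded case and $\Lambda=\sqrt{\log n}$ otherwise. We need the margin condition only locally.

\begin{assum}\label{A3}
There are $c\ge1$ and $\kappa\in(1,2]$ such that $\|f_\theta-f_{\theta^*}\|\le c\,\Ec(\theta)^{1/\kappa}$ for all $\theta\in\Theta$ with $\|f_\theta-f_{\theta^*}\|\le1$.
\end{assum}

\begin{theo}\label{main}
There are constants $A_1,\dots,A_4$, depending only on $A$, with the following property. Let Assumptions \ref{A1} and \ref{A2} hold, let $s\le\bar s\le M$, and let $n\ge C\ell m_{\bar s}$. Put
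\[
D=\ell^7\wedge m_{\bar s},\qquad w^*=\inf\{\delta\ge0:\ b(\theta^*,\delta)\ge A_4m_s/n\}.
\]
With probability at least $1-1/\bar M$, the set $\hat\Theta$ is nonempty and every $\hat\theta\in\hat\Theta$ satisfies
\begin{equation}\label{free}
\Ec(\hat\theta)\le A_3w^*+C\|f_{\hat\theta}-f_{\theta^*}\|\sqrt{D/n}+e^{-n}.
\end{equation}
Suppose also that Assumption \ref{A3} holds and that
\begin{equation}\label{rate}
\Psi:=C_\kappa\left[\Big(\frac{(c\Lambda)^\kappa m_s}{n}\Big)^{\frac1{\kappa-1}}+\Big(\frac{c^2D}{n}\Big)^{\frac{\kappa}{2\kappa-2}}\right]<c^{-\kappa}.
\end{equation}
Then, on the same event,
\begin{equation}\label{concl}
\sup_{\hat\theta\in\hat\Theta}\Ec(\hat\theta)\le\Psi,\qquad
\sup_{\hat\theta\in\hat\Theta}|\hat\theta-\theta^*|_1\le\frac{2c\sqrt{\bar s}}{\zeta(\bar s)}\,\Psi^{1/\kappa}.
\end{equation}
\end{theo}

To compare with (\ref{old}), let $M\ge n$ and fix $A,L,c$. With $\bar s=s$, the order of $\Psi$ never exceeds (\ref{old}). For $\kappa<2$ and $\log M\asymp\log n$, it is smaller by a power of $n$ whenever $s=n^\beta$ with $0<\beta<1$. For instance, if $\kappa=3/2$ and $s=\sqrt n$, the rate improves from $n^{-3/4}$ to $n^{-1}$, up to logarithms. For $s\le n^{1-\kappa/2}$ it is, up to logarithms, the rate of a problem with one parameter.

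The estimator uses neither $c$ nor $\kappa$. Since $D\le\ell^7$ for every admissible $\bar s$, the excess risk bound also adapts to $s$. We do not claim that (\ref{est}) can be solved in polynomial time.

\begin{proof}
Let $C_0$ and $C_1$ be the constants of Lemmas \ref{unif} and \ref{cover} below. Set $A_1=2C_0$, $A_2=2C_1+C_0$ and $A_4=2A_2+C_0$. We work on the event of Lemma \ref{unif}. Since $R'(\theta^*;\cdot)\ge0$, that lemma shows that $\theta^*$ is feasible and that $w_n(\theta^*)\le w^*$.

Let $\T_k(\delta)$ be the nonrandom set of all $\theta$ such that
\begin{equation}\label{T}
M(\theta)\le k,\quad b(\theta,\delta)\ge C_1\eta_k^2,\quad R'(\theta;v)\ge-5C_0\eta_k\|f_v\|\ \text{ if }M(v)\le2k .
\end{equation}
By Lemma \ref{unif}, a feasible $\theta$ with $w_n(\theta)\le\delta$ belongs to $\T_{k(\theta)}(\delta)$. Define
\[
G(\theta)=(R_n-R)(\theta)-(R_n-R)(\theta^*).
\]
Integrating (\ref{u2}) along a segment gives
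\begin{equation}\label{incr}
|G(\theta)-G(\theta')|\le C_0\eta_k\|f_\theta-f_{\theta'}\|\qquad\text{if }M(\theta),M(\theta')\le k\le\bar s .
\end{equation}

\emph{Nets.} Consider the triples $(k,\rho,\varepsilon)$ in which $k\le\bar s$, the radius $\rho\in[e^{-n},4n]$ is a power of $2$, and $\varepsilon=2^{-j}\rho$ with $0\le j\le\lceil\log_2n\rceil$. There are at most $e^{C\ell}$ of them. To each triple we attach a subset of the ball $\{\|f_\theta-f_{\theta^*}\|\le\rho\}$. If $\varepsilon=\rho$, it consists of all $k$-sparse points of the ball. If $\varepsilon<\rho$, it consists of the points of the ball in $\T_k(\eta_k\varepsilon)$.

Each of these sets contains a nonrandom $C\varepsilon$-net, for the distance $\|f_\theta-f_{\theta'}\|$, with at most $e^{C\ell^7}$ points. In the first case one point suffices. In the second case this follows from Lemma \ref{cover} and (\ref{equiv}). For a net point $\theta'$, the variable $Q(Z,\theta')-Q(Z,\theta^*)$ has sub-Gaussian norm at most $C\rho$. By a union bound, with probability at least $1-1/(2\bar M)$, all points of all these nets satisfy
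\[
|G(\theta')|\le C\rho\sqrt{\ell^7/n}.
\]

\emph{Proof of (\ref{free}).} Let $\theta$ be feasible with $\|f_\theta-f_{\theta^*}\|\ge e^{-n}$, and let $k=k(\theta)$. Choose $\rho$ with $\rho/2<\|f_\theta-f_{\theta^*}\|\le\rho$. Let $\varepsilon$ be the smallest grid value with $\eta_k\varepsilon\ge w_n(\theta)$, and let $\varepsilon=\rho$ if there is none. Then $\theta$ lies in the set attached to $(k,\rho,\varepsilon)$, and $\eta_k\varepsilon\le2w_n(\theta)+\rho/n$. We compare $\theta$ with its nearest net point by (\ref{incr}). For a suitable constant $A_3$, this gives
\begin{equation}\label{key}
|G(\theta)|\le A_3w_n(\theta)+C\|f_\theta-f_{\theta^*}\|\sqrt{\ell^7/n}.
\end{equation}
By (\ref{incr}) with $\theta'=\theta^*$ and $k=\bar s$, we may replace $\ell^7$ by $D$ in (\ref{key}).

Inequality (\ref{free}) is trivial if $w^*=\infty$. It is also trivial if $\|f_{\hat\theta}-f_{\theta^*}\|<e^{-n}$, because $\Ec(\theta)\le\|f_\theta-f_{\theta^*}\|$. In the remaining case it follows from (\ref{key}) and
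\[
\Ec(\hat\theta)=R_n(\hat\theta)-R_n(\theta^*)-G(\hat\theta)\le A_3w^*-A_3w_n(\hat\theta)+e^{-n}+|G(\hat\theta)| .
\]

\emph{The width of the target.} Put $q=A_4m_s/n$. Since $R(\theta^*-\Delta)\ge R(\theta^*)$, we have for all $\Delta$ and $\delta$
\begin{align}
\Ec(\theta^*+\Delta)&\le R(\theta^*+\Delta)+R(\theta^*-\Delta)-2R(\theta^*)\nonumber\\
&\le\delta\,b(\theta^*,\delta)+2\E|f_\Delta|\ind\{|f_\Delta|>\delta\}.\label{second}
\end{align}

Suppose first that we are in the bounded case with $\Lambda=L$. One of the two points $\theta'=\pm Ke_1/L\in\Theta$ satisfies $\|f_{\theta'}-f_{\theta^*}\|\ge K/L$. For $\delta\le1$, the vector $\Delta=\delta(\theta'-\theta^*)/(2K)$ has $\|f_\Delta\|_\infty\le\delta$ and $\|f_\Delta\|\ge\delta/(2L)$. Assumption \ref{A3} and (\ref{second}) give $b(\theta^*,\delta)\ge\delta^{\kappa-1}(2cL)^{-\kappa}$. Hence
\begin{equation}\label{wstar}
w^*\le C_\kappa\big((c\Lambda)^\kappa m_s/n\big)^{1/(\kappa-1)},
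\end{equation}
where (\ref{rate}) ensures that the required $\delta$ is at most $1$.

Suppose next that $\Lambda=\sqrt{\log n}$. By (\ref{equiv}), there is $\Lambda'=C\Lambda$ such that the last term of (\ref{second}) is at most $\|f_\Delta\|/n$ when $\delta=\Lambda'\|f_\Delta\|$. Put $u=(2c^\kappa\Lambda'q)^{1/(\kappa-1)}$, so that $u\le\Psi<1$. If $\|f_{\hat\theta}-f_{\theta^*}\|\le u$, then $\Ec(\hat\theta)\le\Psi$ already. Otherwise the segment $[\theta^*,\hat\theta]$ contains a point $\theta^*+\Delta$ with $\|f_\Delta\|=u$, and
\[
2\Lambda'qu=(u/c)^\kappa\le\Lambda'u\,b(\theta^*,\Lambda'u)+u/n .
\]
Thus $w^*\le\Lambda'u$, and (\ref{wstar}) holds again.

\emph{Proof of (\ref{concl}).} Write (\ref{free}) as $\Ec(\hat\theta)\le a+\beta\|f_{\hat\theta}-f_{\theta^*}\|$. When (\ref{wstar}) holds and the constant in (\ref{rate}) is large enough,
\[
2a+(2\beta c)^{\kappa/(\kappa-1)}\le\Psi<c^{-\kappa},
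\]
and in particular $a+\beta<c^{-\kappa}$. If we had $\|f_{\hat\theta}-f_{\theta^*}\|>1$, convexity and Assumption \ref{A3} would give $\Ec(\hat\theta)\ge c^{-\kappa}\|f_{\hat\theta}-f_{\theta^*}\|$, a contradiction. Therefore $\Ec(\hat\theta)\le a+\beta c\,\Ec(\hat\theta)^{1/\kappa}$, which implies $\Ec(\hat\theta)\le\Psi$.

In all cases, Assumption \ref{A3} now gives $\|f_{\hat\theta}-f_{\theta^*}\|\le c\Psi^{1/\kappa}$. The vector $\Delta=\hat\theta-\theta^*$ is $2\bar s$-sparse. If $J$ indexes its $\bar s$ largest coordinates in absolute value, then $|\Delta_{J^c}|_1\le|\Delta_J|_1$. Hence $|\Delta|_1\le2\sqrt{\bar s}\,|\Delta_J|_2\le2\sqrt{\bar s}\,\|f_\Delta\|/\zeta(\bar s)$.
\end{proof}

It remains to prove three lemmas. In all of them Assumption \ref{A1} holds and $n\ge C\ell m_{\bar s}$. In particular, $n$ may be taken larger than any given constant depending on $A$. The first lemma is a routine uniform bound.

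\begin{lem}\label{unif}
There is $C_0=C_0(A)$ such that, with probability at least $1-1/(2\bar M)$, the following holds for all $k\le\bar s$, all $2k$-sparse $\theta,v$ and all $\delta\ge0$:
\begin{gather}
\|f_v\|/2\le\|f_v\|_n\le2\|f_v\|,\label{u1}\\
|R_n'(\theta;v)-R'(\theta;v)|\le C_0\eta_k\|f_v\|,\label{u2}\\
b(\theta,\delta)\le2b_n(\theta,\delta)+C_0\eta_k^2,\qquad b_n(\theta,\delta)\le2b(\theta,\delta)+C_0\eta_k^2.\label{u3}
\end{gather}
\end{lem}

\begin{proof}
Fix $k$ and put $p=m_k$, so that $\ell\le p\le n/C$. The functions $f_v$ with $M(v)\le2k$ fill at most $e^{Cp}$ subspaces of dimension at most $2k$. Take a $1/4$-net of the unit sphere of each of them. These nets have at most $e^{Cp}$ points in total. Bernstein's inequality for the sub-exponential variables $f_v(X_i)^2$, applied on the nets, gives (\ref{u1}) with probability at least $1-e^{-3p}$.

For $a\in[-1,1]$ define the following sets of points $(x,y)$:
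\begin{align*}
S_{a,\theta,v}&=\{\psi_+(y,f_\theta)>a,\ f_v>0\}\cup\{\psi_-(y,f_\theta)>a,\ f_v\le0\},\\
S'_{a,\theta,\delta}&=\{\psi_-(y,f_\theta-\delta)\le a<\psi_+(y,f_\theta+\delta)\}.
\end{align*}
Then
\begin{equation}\label{layer}
Q'(z,\theta;v)=f_v\Big(\int_{-1}^1\ind_{S_{a,\theta,v}}\,da-1\Big),\qquad
\mu_y([f_\theta-\delta,f_\theta+\delta])=\int_{-1}^1\ind_{S'_{a,\theta,\delta}}\,da .
\end{equation}
For fixed $a$, let $\mathcal S_a$ consist of all these sets and of the whole space. The functions $\psi_\pm(y,\cdot)$ are monotone. Hence membership of a given point is determined by the signs of at most three affine functions of $(\theta,v,\delta)$. Once the supports are fixed, this parameter has dimension at most $4k+1$, and $6n$ hyperplanes produce at most $(Cn/k)^{4k+1}$ sign patterns. So $\mathcal S_a$ has at most $e^{Cp}$ traces on any $2n$ points.

For a net point $f_v$, symmetrization and Hoeffding's inequality given the sample yield
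\[
\Big\|\sup_{S\in\mathcal S_a}|(P_n-P)(\ind_Sf_v)|\Big\|_{L_p}\le C\eta_k\,\big\|\,\|f_v\|_n\big\|_{L_p}\le C\eta_k .
\]
A maximum over $e^{Cp}$ variables costs a constant factor in $L_p$. By linearity in $f_v$, the bound therefore extends to the supremum over all $2k$-sparse $v$ with $\|f_v\|\le1$. Next, Theorem \ref{VC} bounds the $L_p$ norms of $\sup_{S\in\mathcal S_a}(PS-2P_nS)_+$ and $\sup_{S\in\mathcal S_a}(P_nS-2PS)_+$ by $C\eta_k^2$.

We integrate these bounds in $a$, using (\ref{layer}) and Minkowski's inequality. Markov's inequality then gives (\ref{u2}) and (\ref{u3}) with probability at least $1-3e^{-3p}$. A union bound over $k$ completes the proof.
\end{proof}

The second lemma is the source of the improvement. Its entropy bound does not depend on $k$.

\begin{lem}\label{cover}
There is $C_1=C_1(A)$ such that the sets defined by (\ref{T}) have the following property. Let $k\le\bar s$ and $0<\varepsilon\le\rho$. The part of $B\T_k(\eta_k\varepsilon)$ within Euclidean distance $\rho$ of $B\theta^*$ can be covered by
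\[
\exp\big(C\ell^6\log(e\rho/\varepsilon)\big)
\]
Euclidean balls of radius $\varepsilon$.
\end{lem}

\begin{proof}
Write $\eta=\eta_k$ and $\T=\T_k(\eta\varepsilon)$, and note that $n^{-1/2}\le\eta\le\ell^{-1/2}$. Take $\alpha$ and $N$ from Lemma \ref{proj} below. Consider a ball of radius $r\ge\varepsilon$ whose center $x_0$ lies in the range of $B$. Let $\mathcal U$ be the set of vectors $u=(B\theta-x_0)/r$ with $\theta\in\T$ and $|u|_2\le1$.

We claim that $\mathcal U$ contains no $N$ vectors satisfying (\ref{orth}). Suppose that $\theta_1,\dots,\theta_N$ provide such vectors, and put $F_i=f_{\theta_i}(X)$. Then
\[
F_i/r=\langle x_0,\xi\rangle/r+\langle U,\theta_i\rangle/r+\langle u_i,\xi\rangle .
\]
We apply Lemma \ref{proj} conditionally on $U$. Its conclusion holds for all $t$ at once, so the common shift $\langle x_0,\xi\rangle/r$ does not affect it. With probability at least $1-1/n$, for all $t$,
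\[
\frac1N\sum_i\ind\{|F_i-t|\le\eta r\}\le\frac{C\eta}{rN^2}\sum_{i,j}(F_i-F_j)\ind\{F_j<t<F_i\}+\frac1n .
\]
Integrate against $\mu_Y(dt)$ and take expectations. Since $\mu_Y$ has mass at most $2$, we obtain
\begin{equation}\label{avg}
C_1\eta^2\le\frac1N\sum_ib(\theta_i,\eta r)\le\frac{C\eta}{rN^2}\sum_{i,j}\E\big[|F_i-F_j|\,\mu_Y(I_{ij})\big]+\frac4n,
\end{equation}
where $I_{ij}$ is the open interval between $F_i$ and $F_j$. By (\ref{T}) and (\ref{equiv}),
\[
\E\big[|F_i-F_j|\,\mu_Y(I_{ij})\big]=-R'(\theta_i;\theta_j-\theta_i)-R'(\theta_j;\theta_i-\theta_j)\le C\eta r .
\]
The right side of (\ref{avg}) is thus at most $C\eta^2$, with a constant that does not involve $C_1$. Choosing $C_1$ larger proves the claim.

Take a maximal family in $\mathcal U$ satisfying (\ref{orth}). Let $\Pi$ be the orthogonal projection on the range of $B$, and add to the family all vectors $\Pi e_l$ with $|\Pi e_l|_2>\alpha$. There are at most $M/\alpha^2$ of those, because $\sum_l|\Pi e_l|_2^2\le M$. The resulting set $\mathcal W$ has at most $e^{C\ell}$ elements, all of norm at most $1$.

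By maximality, every $u\in\mathcal U$ satisfies either $|u|_2^2<1-\alpha$, or $|\langle u,w\rangle|>\alpha$ for some $w\in\mathcal W$. In the second case $|u\pm\alpha w|_2^2\le1-\alpha^2$ for one of the two signs. So the part of $B\T$ in our ball is covered by $2|\mathcal W|+1$ balls of radius $r\sqrt{1-\alpha^2}$, again centered in the range of $B$. Starting from $r=\rho$, we reach a radius at most $\varepsilon$ after at most $1+2\alpha^{-2}\log(\rho/\varepsilon)$ such steps. Since $\alpha^{-2}\le C\ell^5$, the lemma follows.
\end{proof}

The last lemma compares, for many almost orthogonal projections of $\xi$, the number of values near a point with the spread of the values across that point. It is an empirical counterpart of Stein's identity, by which the density at $t$ of a standard Gaussian variable $g$ equals $\E g\ind\{g>t\}$.

\begin{lem}\label{proj}
Let $N=\bar M^4$ and $\alpha=\alpha_0\ell^{-5/2}$, where $\alpha_0=\alpha_0(A)>0$ is small enough. Let $u_1,\dots,u_N\in\R^d$ satisfy
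\begin{equation}\label{orth}
1-\alpha\le|u_i|_2^2\le1,\qquad|u_i|_\infty\le\alpha,\qquad|\langle u_i,u_j\rangle|\le\alpha\quad(i\ne j).
\end{equation}
Let $y_i=a_i+\langle u_i,\xi\rangle$ with arbitrary $a_i\in\R$, and let $n^{-1/2}\le\eta\le\ell^{-1/2}$. With probability at least $1-1/n$, for all $t\in\R$,
\begin{equation}\label{stein}
\frac1N\sum_i\ind\{|y_i-t|\le\eta\}\le\frac{C\eta}{N^2}\sum_{i,j}(y_i-y_j)\ind\{y_j<t<y_i\}+\frac1n .
\end{equation}
\end{lem}

\begin{proof}
Put $g_i=\langle u_i,\xi\rangle$ and $h=\lceil8\ell\rceil$. Choose $z_0=C\sqrt\ell$ so that $\max_i|g_i|\le z_0-2$ with probability at least $1-1/(2n)$. The choice of $\alpha_0$ makes $\alpha hz_0^3$ as small a constant as we need.

For $|\lambda|_\infty\le1$, let $\chi(\lambda)=\log\E e^{\langle\lambda,\xi\rangle}$, and let $\Prob_\lambda$ have density $e^{\langle\lambda,\xi\rangle-\chi(\lambda)}$ with respect to the law of $\xi$. Under $\Prob_\lambda$ the coordinates are independent, with densities at most $A$ and third absolute moments at most $C$. Taylor's formula gives
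\begin{equation}\label{mgf}
\big|\chi(\lambda)-|\lambda|_2^2/2\big|\le C|\lambda|_\infty|\lambda|_2^2 .
\end{equation}

\emph{Step 1: an upper count.} Fix $z_1,\dots,z_N\in\R$ and put
\[
J=\{i:|z_i|\le z_0\},\qquad\varphi=\frac1N\sum_{i\in J}e^{-z_i^2/2},\qquad H=\#\{i\in J:|g_i-z_i|\le2\eta\}.
\]
We show that $H\le h+C\eta N\varphi$ with probability at least $1-e^{-h}$.

Let $I\subset J$ have $h$ elements, and let $E_I$ be the event that $|g_i-z_i|\le2\eta$ for all $i\in I$. The Gram matrix of $(u_i)_{i\in I}$ is within $h\alpha\le1/2$ of the identity in operator norm. The vector $\lambda=\sum_{i\in I}z_iu_i$ satisfies $|\lambda|_\infty\le hz_0\alpha$ and $|\lambda|_2^2\le(1+h\alpha)\sum_Iz_i^2$. By (\ref{mgf}),
\[
\chi(\lambda)\le\frac12\sum_Iz_i^2+Ch .
\]
On $E_I$ we have $\langle\lambda,\xi\rangle\ge\sum_Iz_i^2-Ch$, since $\eta z_0\le C$. Theorem \ref{RV} and the bound on the Gram matrix give $\Prob_\lambda(E_I)\le(C\eta)^h$. Hence
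\[
\Prob(E_I)\le\prod_{i\in I}C\eta e^{-z_i^2/2}.
\]
Summing over ordered $h$-tuples, we get $\E[H(H-1)\cdots(H-h+1)]\le(C\eta N\varphi)^h$. Markov's inequality proves the claim.

\emph{Step 2: a lower count.} Put $\tau(z)=e^{-z_+^2/2}/(1+z_+)$. Fix an index set $I$ and thresholds $x_i\le z_0+1$ such that $\nu:=N^{-1}\sum_{i\in I}\tau(x_i)\ge e^{-3\ell}$. We show that, with probability at least $1-e^{-h}$,
\begin{equation}\label{low}
\#\{i\in I:g_i>x_i\}\ge\nu N/C .
\end{equation}
The same statement then holds for $-g_i$.

Let $0\le z\le z_0+2$ and $\lambda=zu_i$. By (\ref{mgf}), $\chi(\lambda)\ge z^2/2-C$. Under $\Prob_\lambda$, the variable $g_i$ has mean $z+O(z_0^2\alpha)$ and variance $1+O(z_0\alpha)$, and the error in the Berry--Esseen theorem is $O(\alpha)$. The interval $(z,z+1/(1+z)]$ thus has $\Prob_\lambda$-probability at least $1/(C(1+z))$. Undoing the tilt gives $\Prob(g_i>z)\ge\tau(z)/C$. By monotonicity this also holds for $z<0$.

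Consequently $\Prob(g_i>x_i+\ell^{-1/2})\ge2a\,\tau(x_i)$ for a constant $a=a(A)>0$. Let $E$ be the set of values of $\xi$ for which at least $a\nu N$ of these events, $i\in I$, occur. Their number is at most $N$ and has mean at least $2a\nu N$, so $\Prob(E)\ge a\nu\ge e^{-4\ell}$. By Theorem \ref{conc}, with probability at least $1-e^{-h}$ there is $\xi'\in E$ with $|\xi-\xi'|_2\le C\sqrt\ell$.

Suppose that $j\ge1$ indices satisfy $\langle u_i,\xi'-\xi\rangle\ge\ell^{-1/2}$. Summing over them and using (\ref{orth}), we find
\[
j\ell^{-1/2}\le C\sqrt\ell\,\sqrt{j+j^2\alpha}.
\]
Since $\alpha\ell^2$ is small, this forces $j\le C\ell^2$. On the other hand $\nu N\ge e^\ell$, so $j\le a\nu N/2$. This proves (\ref{low}).

\emph{Step 3: comparison.} At most $e^{6\ell}$ points $t'\in\eta\mathbb Z$ lie within $z_0$ of some $a_i$. When $\max_i|g_i|\le z_0-2$, the left side of (\ref{stein}) vanishes unless $|t-t'|\le\eta$ for one of these points. Fix such a $t'$ and put $z_i=t'-a_i$. By Step 1, for all $t$ with $|t-t'|\le\eta$, the left side of (\ref{stein}) is at most $C\eta\varphi+1/(2n)$. This suffices if $\varphi\le e^{-2\ell}$, so assume that $\varphi>e^{-2\ell}$.

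Let $\bar z$ be a median of $z_1,\dots,z_N$. After changing all signs if necessary, we have $\bar z\ge0$. Apply Step 2 to $-g_j$ on $\{j:z_j\ge\bar z\}$, with all thresholds equal to $2$. It yields at least $N/C$ indices $j$ with
\[
y_j<t'-\bar z-2\le t-(1+\bar z).
\]

Next let $z^\circ=\bar z\wedge z_0$ and $I=\{i:z_i\le z^\circ\}$. We have
\[
\sum_{i\in I}e^{-(z_i)_+^2/2}\ge N\varphi/2 .
\]
Indeed, if $\bar z>z_0$ then $J\subset I$. Otherwise $|I|\ge N/2$, and each term of this sum is at least $e^{-z_j^2/2}$ for every $j\notin I$. With the thresholds $x_i=z_i+\eta$ we therefore have $\nu\ge\varphi/(C(1+z^\circ))\ge e^{-3\ell}$. Step 2 yields at least $N\varphi/(C(1+\bar z))$ indices $i$ with $y_i>t'+\eta\ge t$.

Pairing the two groups of indices gives
\[
N^{-2}\sum_{i,j}(y_i-y_j)\ind\{y_j<t<y_i\}\ge\varphi/C,
\]
and (\ref{stein}) follows. The total probability of failure is at most $1/(2n)+3e^{6\ell-h}\le1/n$.
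\end{proof}

\section{Examples}

\subsection{Median regression with concentrated noise}

Let $\gamma(y,u)=|y-u|$ and $Y=f_{\theta^*}(X)+W$, where the integrable noise $W$ may depend on $X$. Suppose that for some $a>0$, almost surely and for all $u\in(0,1]$,
\begin{equation}\label{noise}
\Prob(W\le u\,|\,X)\ge\tfrac12+au^{\kappa-1},\qquad\Prob(W<-u\,|\,X)\le\tfrac12-au^{\kappa-1}.
\end{equation}
This covers densities with a singularity of order $|w|^{\kappa-2}$ at the median. It also covers Gaussian errors whose unobserved standard deviation $\sigma$ satisfies $\Prob(\sigma\le u\,|\,X)\ge u^{\kappa-1}$.

\begin{lem}\label{margin}
Under (\ref{noise}), $\theta^*$ minimizes $R$, and $\Ec(\theta)\ge a\,(1\wedge\E|f_\theta-f_{\theta^*}|)^\kappa$ for all $\theta\in\R^M$.
\end{lem}

\begin{proof}
Let $H(u)=\int_0^u(t\wedge1)^{\kappa-1}dt$. Integrating (\ref{noise}) gives $\E(|W-u|-|W|\,|\,X)\ge2aH(|u|)$. The function $H$ is convex and $H(u)\ge(u\wedge1)^\kappa/2$, so Jensen's inequality concludes.
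\end{proof}

H\"older's inequality gives $\E|f_v|\ge\|f_v\|^3/(\E f_v^4)^{1/2}$, which is at least $\|f_v\|/C$ under Assumption \ref{A1}. Thus Assumption \ref{A3} holds, and Theorem \ref{main} has the following consequence.

\begin{cor}
Let the hypotheses of (\ref{free}) hold in the bounded case, together with (\ref{noise}). There is $C'$, depending only on $A,a,L,\kappa$, such that if $n\ge C'$ then, with probability at least $1-1/\bar M$,
\[
\sup_{\hat\theta\in\hat\Theta}\Ec(\hat\theta)\le C'\Big[(m_s/n)^{1/(\kappa-1)}+(D/n)^{\kappa/(2\kappa-2)}\Big].
\]
\end{cor}

\subsection{Logistic regression}

For $\kappa=2$ the exponent is unchanged, but (\ref{free}) still separates the sparsity from the margin constant. Let $\gamma(y,u)=-yu+\Phi(u)$, with $y\in\{0,1\}$ and $\Phi(u)=\log(1+e^u)$. The model may be misspecified. Put $\bar\tau=\E\Phi''(f_{\theta^*}(X))$.

\begin{cor}
Let the hypotheses of (\ref{free}) hold in the bounded case, and let $n\bar\tau\ge Cm_s$. With probability at least $1-1/\bar M$,
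\[
\sup_{\hat\theta\in\hat\Theta}\Ec(\hat\theta)\le C\Big(\frac{m_s}{n\bar\tau}+\frac{D}{n\Phi''(K)}\Big).
\]
\end{cor}

\begin{proof}
Since $\Phi''(u+t)\ge e^{-|t|}\Phi''(u)$, we have $b(\theta^*,\delta)\ge2\delta\bar\tau/e$ for $\delta\le1$. Hence $w^*\le Cm_s/(n\bar\tau)$. Taylor's formula gives $\Ec(\theta)\ge\Phi''(K)\|f_\theta-f_{\theta^*}\|^2/2$ on $\Theta$. Insert both bounds in (\ref{free}).
\end{proof}

In Corollary 2 of \cite{L}, the factor $1/\Phi''(K)\asymp e^K$ multiplies $s\log M/n$. Here it multiplies at most $\ell^7/n$.

\section{Minimax lower bound for the absolute loss}

In this section $\gamma(y,u)=|y-u|$, the vector $X$ is uniform on $[-\sqrt3,\sqrt3]^M$, and $f_j(x)=x_j$. Assumption \ref{A1} holds with $A=2$. Moreover $L=\sqrt3$, $\zeta(s)=1$ and $\E|f_v|\ge\|f_v\|/\sqrt3$. Let $\mathcal P$ be the set of laws with this marginal for which $R$ has an $s$-sparse minimizer in $\Theta=\{\|f_\theta\|_\infty\le K\}$ satisfying Assumption \ref{A3} with $c=42$. By Lemma \ref{margin}, this value of $c$ is admissible whenever (\ref{noise}) holds with $a=1/14$.

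\begin{theo}\label{minimax}
Let $1<\kappa\le2$, $M\ge n\ge Cm_s$ and $K\ge1\vee\sqrt{sm_s/n}$, where $C$ is a large absolute constant. There is $a_\kappa>0$, depending only on $\kappa$, such that every estimator $\tilde\theta$ satisfies
\[
\sup_{P\in\mathcal P}\Prob\Big(\Ec(\tilde\theta)\ge a_\kappa\big[(m_s/n)^{1/(\kappa-1)}+n^{-\kappa/(2\kappa-2)}\big]\Big)\ge\frac14 .
\]
\end{theo}

On this class, the excess risk bound of Theorem \ref{main} is therefore optimal up to a constant when $m_s\ge n^{1-\kappa/2}\ell^{7\kappa/2}$, and up to a power of $\ell$ otherwise. We make no optimality claim for the $l_1$ bound.

\begin{proof}
It is enough to prove the bound for each of the two terms.

\emph{First term.} Let $q=a_0m_s/n$, where $a_0\le1/3$ is chosen below. Put $\delta=q^{1/(\kappa-1)}$ and $\sigma=\delta/q=\delta^{2-\kappa}$. Let $V\in[0,1]$ have distribution function $u^{\kappa-1}$. Independently of $X$, let $W$ be $N(0,\sigma^2)$ with probability $1-q$, and $\pm\delta V$ with a fair sign otherwise. Then
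\begin{equation}\label{small}
\Prob(|W|\le u)\ge(u\wedge\delta)^{\kappa-1}\vee\tfrac13(1\wedge u/\sigma).
\end{equation}
Since $u/\sigma\ge u^{\kappa-1}$ for $u\ge\delta$, condition (\ref{noise}) holds with $a=1/6$.

The density of $W$ with respect to $N(0,\sigma^2)$ is at most $1$ outside $[-\delta,\delta]$, and at most $C|w/\delta|^{\kappa-2}$ inside. Its Kullback divergence from $N(0,\sigma^2)$ is therefore at most
\[
\frac{C\delta}\sigma\int_0^1x^{\kappa-2}\log(Cx^{\kappa-2})\,dx\le C_\kappa q .
\]

By the Varshamov--Gilbert bound \cite[Lemma 4.10]{Ma}, there are at least $16\vee e^{m_s/C}$ unit $s$-sparse vectors at mutual distance at least $1/2$. Multiply them by $\sigma\sqrt q$. For each resulting $\theta$, let $P_\theta$ be the law of $(X,f_\theta(X)+W)$. We have $\|f_\theta\|_\infty\le\sqrt{3sq}\le K$, so $P_\theta\in\mathcal P$. Since $\E W=0$, the divergence of $P_\theta$ from the product of the law of $X$ and $N(0,\sigma^2)$ is at most
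\[
C_\kappa q+\|f_\theta\|^2/(2\sigma^2)=(C_\kappa+1/2)q .
\]
For small $a_0$, Theorem \ref{fano} shows that for some $\theta$ we have $\|f_{\tilde\theta}-f_\theta\|\ge\sigma\sqrt q/4$ with probability at least $1/2$. The excess risk is the mean of the convex function $u\mapsto\int_0^u\Prob(|W|\le t)\,dt$ at $|f_{\tilde\theta}-f_\theta|$. By Jensen's inequality and (\ref{small}), on this event it is at least $\sigma q/C=\delta/C$.

\emph{Second term.} For $0<p\le1/2$ put $\varepsilon=p^{1/(\kappa-1)}$, and define two variables by
\begin{equation}\label{Tpm}
T_\pm=\begin{cases}
\varepsilon\text{ or }-\varepsilon&\text{with probability }p/2\text{ each},\\
\varepsilon+V&\text{with probability }(1-p)/2\pm p/4,\\
-\varepsilon-V&\text{with probability }(1-p)/2\mp p/4 .
\end{cases}
\end{equation}
The Kullback divergence between their laws is at most their $\chi^2$ divergence, which is at most $4p^2$. For $0<u\le1$, both $\Prob(T_+-\varepsilon\le u)-1/2$ and $1/2-\Prob(T_+-\varepsilon<-u)$ are at least
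\[
p/4+(u-2\varepsilon)_+^{\kappa-1}/8\ge u^{\kappa-1}/8 .
\]
So $T_+-\varepsilon$ satisfies (\ref{noise}) with $a=1/8$, and so does $T_-+\varepsilon$ by symmetry.

Take $p=1/(4\sqrt n)$ and $Y=f_1(X)T_\pm$, with $T_\pm$ independent of $X$. Then (\ref{noise}) holds with $\theta^*=\pm\varepsilon e_1$ and $a=1/14$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. Under one of them, $\|f_{\tilde\theta}-f_{\theta^*}\|\ge\varepsilon$ with probability at least $1/4$. Lemma \ref{margin} then gives $\Ec(\tilde\theta)\ge\varepsilon^\kappa/42$.
\end{proof}

A new estimator is needed for this rate. Consider the estimator of \cite{L}, which minimizes $|\theta|_1$ under the constraint $|\nabla R_n(\theta)|_\infty\le r$, at a level $r\ge7\sqrt{\log M/n}$. Let $W=\pm V$ with a fair sign. Let $\theta^*$ have $s$ coordinates equal to $\rho/\sqrt s$, where $\rho^{\kappa-1}=r\sqrt s/2\le1$, and let $K\ge\rho\sqrt{3s}$. By symmetry,
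\[
|\nabla R(0)|_\infty\le\E|f_{\theta^*}|^\kappa/(\rho\sqrt s)\le r/2 .
\]
By Hoeffding's inequality, $0$ is feasible with probability at least $1-2/M$. It is then the output, and by Lemma \ref{margin} its excess risk is at least $\rho^\kappa/6$. The exponent in (\ref{old}) is thus exact for that estimator, even for the present dictionary.

\section{Dictionaries without a continuous component}

Assumption \ref{A1} does not appear in \cite{L}. We now show that without any assumption of this kind, no estimator improves on the exponent in (\ref{old}).

\begin{theo}
Let $1<\kappa\le2$ and $n\ge N\ge C$, where $C$ denotes large absolute constants. There is an orthonormal dictionary with $N/2\le M\le N$ and $L\le C\sqrt{\log N}$ that has the following property for the absolute loss. For every estimator $\tilde\theta$, there is a law satisfying Assumptions \ref{A2} and \ref{A3} with $s=M$, $K=1$ and $c=C\log N$, under which
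\[
\Prob\big(\Ec(\tilde\theta)\ge a_\kappa(s/n)^{\kappa/(2\kappa-2)}\big)\ge1/2 .
\]
\end{theo}

For $\kappa<2$ and $N\asymp n^\beta$ with $0<\beta<1$, this lower bound exceeds $\Psi$ by a power of $n$.

\begin{proof}
Let $X$ be uniform on $\{1,\dots,N\}$, and identify functions with vectors of $\R^N$. Take the matrix $\Gamma$ of Theorem \ref{kashin} with $k=\lfloor N/(4\log_2(2N+1))\rfloor$ rows. Its kernel $E$ has dimension $M\ge N/2$, and
\begin{equation}\label{dist}
\|f\|\le C\log N\;\E|f|\qquad\text{for all }f\in E .
\end{equation}
Any orthonormal basis of $E$ satisfies $\sum_jf_j(x)^2\le N$ for all $x$. After a uniformly random rotation, it has $L\le C\sqrt{\log N}$ with positive probability, by concentration on the sphere. We take such a basis as the dictionary.

On $\{-1,1\}^N$, the map $\omega\mapsto\Gamma\omega$ takes at most $2^{N/4}$ values. So one of its fibers has at least $2^{3N/4}$ points. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ points. This fiber therefore contains a set $\Omega$ of at least $2^{N/4}$ points at mutual Hamming distance at least $N/10$. Fix $\omega^0\in\Omega$.

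Take $p=a_0\sqrt{N/n}$ in (\ref{Tpm}). For $\omega\in\Omega$, let $Y$ given $X=i$ be distributed as $T_{\omega_i}-\varepsilon\omega^0_i$. Then (\ref{noise}) holds with $a=1/8$ and $f_{\theta^*}=\varepsilon(\omega-\omega^0)\in E$. Lemma \ref{margin} and (\ref{dist}) give Assumption \ref{A3} with $c=C\log N$.

The targets are at mutual $L_1$ distance at least $\varepsilon/5$. The laws of the samples have mutual divergences at most $4np^2=4a_0^2N$. For small $a_0$, Theorem \ref{fano} gives an $\omega$ for which $\E|f_{\tilde\theta}-f_{\theta^*}|\ge\varepsilon/10$ with probability at least $1/2$, the expectation being over $X$ only. By Lemma \ref{margin}, $\Ec(\tilde\theta)\ge(\varepsilon/10)^\kappa/8$ on this event.
\end{proof}

\section{Appendix}

The following known results were used above. Here $C$ is an absolute constant. As usual, suprema of empirical processes are assumed measurable.

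\begin{theo}[Relative deviations, {\cite[Theorem 5.1]{BBL}}]\label{VC}
Let a class of sets have at most $S$ traces on any $2n$ points. For every $x>0$, with probability at least $1-8Se^{-x}$, all sets $E$ of the class satisfy $PE\le2P_nE+4x/n$ and $P_nE\le2PE+4x/n$.
\end{theo}

\begin{theo}[Densities of projections, \cite{RV}]\label{RV}
Let a random vector have independent coordinates with densities at most $A$. Its orthogonal projection on any subspace of dimension $h$ has density at most $(CA)^h$.
\end{theo}

\begin{theo}[Gaussian concentration, \cite{Le}]\label{conc}
Let $\xi$ be an $A$-Lipschitz image of a standard Gaussian vector, and let $\Prob(\xi\in E)\ge e^{-x}$ with $x\ge1$. With probability at least $1-e^{-x}$, the Euclidean distance from $\xi$ to $E$ is less than $CA\sqrt x$.
\end{theo}

\begin{theo}[Fano's inequality, \cite{Ts}]\label{fano}
Let $J\ge16$ probability measures each have Kullback divergence at most $(\log J)/4$ from one fixed probability measure. Every test between them errs with probability at least $1/2$ under one of them.
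\end{theo}

\begin{theo}[Kashin and Garnaev--Gluskin, see \cite{MPT}]\label{kashin}
For $1\le k\le N/2$, there is a $k\times N$ matrix $\Gamma$ with entries $\pm1$ such that $|z|_2\le C\sqrt{\log(eN/k)/k}\,|z|_1$ whenever $\Gamma z=0$.
\end{theo}

\end{document}
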